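# A Short Proof for Weighted Rectangle Packing with Large Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ weighted rectangles with side lengths at most 1 are to be packed, without rotation, into a box of width 1 and height $b$. Fishkin, Gerber and Jansen showed that if $\varepsilon<2^{-10}$ and $b\ge 1/\varepsilon^4$, then a packing with at least $1-\varepsilon$ times the optimal weight can be found in polynomial time for each fixed $\varepsilon$. We give a short proof whose only outside tool is linear programming. After guessing a grouping of the widths, the algorithm computes an optimal vertex of one linear program and packs every rectangle in its support. The proof needs only $b\ge 108\,\varepsilon^{-2}\log_2(6/\varepsilon)$, and the exponent of $n$ in the running time is $O(\varepsilon^{-1}\log(1/\varepsilon))$.

**Keywords:** Rectangle packing, approximation schemes, linear programming

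## Introduction

An instance consists of a box $R=[0,1]\times[0,b]$ and a list $L$ of rectangles $R_1,\dots,R_n$. Rectangle $R_i$ has width $a_i\in(0,1]$, height $b_i\in(0,1]$ and weight $w_i>0$. A *packing* translates some of the rectangles into $R$ so that their interiors are disjoint. We look for a packing of maximum total weight, and we denote this maximum by $\mathrm{OPT}$. The resources are called *large* when $b$ is large in terms of the desired accuracy $\varepsilon$.

**Related results.** For a box of arbitrary height, Jansen and Zhang [2004] gave a $(2+\varepsilon)$-approximation. The ratio was later improved by Gálvez et al. [2017] and by Kar et al. [2026]. For strip packing, where all rectangles must be packed and the height is minimized, Kenyon and Rémila [2000] gave an asymptotic approximation scheme.

The theorem reproved here is Theorem 10 of Fishkin, Gerber and Jansen [2004]. For $\varepsilon<2^{-10}$ and $b\ge1/\varepsilon^4$, it gives weight $(1-\varepsilon)\mathrm{OPT}$ in time $n^{O(1/\varepsilon^2)}$ for fixed $\varepsilon$. Its proof starts from the structure theorem of Kenyon and Rémila. It enumerates threshold rectangles and rounded capacities, and selects rectangles with a knapsack FPTAS. The selection is analyzed with the help of Next-Fit-Decreasing-Height and packed by the Kenyon–Rémila algorithm. The resulting packing is too high, and a shifting argument removes part of it.

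Two other routes are known. Fishkin et al. [2005] obtained a running time that is also polynomial in $1/\varepsilon$. As we recall that work, it solves a linear relaxation approximately and rounds it, and then again uses strip packing and shifting. Alternatively, one can delete a light horizontal strip from an optimal packing and apply the resource augmentation theorem of Jansen and Solis-Oba [2009], which was simplified by Gálvez et al. [2017]. The work then lies in the proof of that more general theorem.

**Our results.** We prove the 2004 theorem directly, under the weaker assumption $b\ge108\,\varepsilon^{-2}\log_2(6/\varepsilon)$ and with a smaller exponent of $n$. Our running time is not polynomial in $1/\varepsilon$, so we do not recover that feature of the 2005 result.

A single linear program both selects the rectangles and lays out the box. The proof consists of two statements about this program.

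- At any vertex, *all* rectangles with a positive variable fit into the box.
- For some grouping of the widths, there is a feasible solution that takes every rectangle of an optimal packing to the extent $1-\varepsilon$.

The second statement is proved by scaling a fractional solution, so we never have to find a light part of a packing to discard. No knapsack algorithm, strip packing theorem, rounding of capacities or shifting is needed.

The ingredients have earlier sources. Configuration programs go back to Gilmore and Gomory [1961]. Moving each group into the places of the previous one is due to Fernandez de la Vega and Lueker [1981], and groups of unequal size to Karmarkar and Karp [1982]. Our geometrically growing heights are closest to a corridor argument of Kar et al. [2026, Lemma 13], who credit Adamaszek and Wiese [2015]. Slicing a packing into configurations, and turning a vertex into layers with one spare unit of height each, come from Kenyon and Rémila [2000]. Stacks sorted by width appear in Han et al. [2006], and our area estimate for them is that of Coffman et al. [1980] turned sideways. Selection variables in a configuration program were used by Jansen [2009], and small items were placed inside such a program by Epstein and Levin [2010]. Our contribution is to combine these ideas so that the other steps become unnecessary.

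**Applications.** Fishkin et al. [2004] applied their theorem to placing advertisements on $k$ identical pages. Their reduction also works with our algorithm. It yields a $(1-\varepsilon)/2$ fraction of the optimum when $k\ge108\,\varepsilon^{-2}\log_2(6/\varepsilon)$.

**Last notes.** Section 1 sets up the linear program. Section 2 turns a vertex into a packing, and Section 3 turns an optimal packing into a feasible solution. Section 4 combines the two, and Section 5 gives the application.

## 1. Preliminaries

All input numbers are rational, and logarithms have base 2. For a list of rectangles, $\mathit{height}(\cdot)$ is the sum of their heights and $\mathit{size}(\cdot)$ is the sum of their areas. We fix an optimal packing and write $L^{opt}$ for its rectangles.

Fix a rational $0<\varepsilon<1$ and put $\delta=\varepsilon/6$. In Sections 1–3 we assume that
$$b\ \ge\ 108\,\varepsilon^{-2}\log(6/\varepsilon)\ =\ 3\delta^{-2}\log(1/\delta).$$
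Let $m$ be the least integer with $(1+\delta)^m>1/\delta^2$. Since $2^\delta\le1+\delta\le e^\delta$, we have $1/\delta\le m\le 1+(2/\delta)\log(1/\delta)$. We use the assumption on $b$ only through its consequences
$$\delta^2b\ge1\qquad\text{and}\qquad m+2\le\delta b. \tag{1}$$

### 1.1 Separating and grouping rectangles

Sort $L$ by non-increasing width, breaking ties arbitrarily. The rectangles of width greater than $\delta$ form the list $L_{wide}$, and the others form $L_{narrow}$.

A *grouping* $G$ cuts $L_{wide}$ into $q\le m$ non-empty blocks $G_1,\dots,G_q$ of consecutive rectangles, with $q=0$ if $L_{wide}$ is empty. There are at most $n^m$ groupings. Let $t_j$ be the largest width in $G_j$. For $j\ge2$, every rectangle of $G_{j-1}$ has width at least $t_j$.

A *configuration* is a vector $C=(c_1,\dots,c_q)$ of non-negative integers with
$$\mathit{width}(C):=\sum_{j} c_jt_j\le1 .$$
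The zero vector is allowed. Since $\sum_jc_j\le1/\delta\le m$, there are at most $\binom{q+m}{q}\le4^m$ configurations.

### 1.2 The linear program

For a grouping $G$, the program $\mathrm{LP}(G)$ has a variable $0\le y_i\le1$ for each rectangle and a variable $x_C\ge0$ for each configuration. It maximizes $\sum_iw_iy_i$ subject to
$$\sum_{R_i\in G_j}b_iy_i\ \le\ \sum_Cc_j\,x_C\qquad(j=1,\dots,q), \tag{2}$$
$$\sum_{R_i\in L_{narrow}}a_ib_iy_i\ \le\ \sum_C\bigl(1-\delta-\mathit{width}(C)\bigr)x_C, \tag{3}$$
$$\sum_Cx_C\ \le\ (1-\delta)b. \tag{4}$$
Here $x_C$ stands for the height of a layer that has $c_j$ columns of width $t_j$ for each $j$. The rest of the layer is left to the narrow rectangles. Some coefficients on the right side of (3) may be negative.

The feasible region is a polytope containing the origin. An optimal vertex can therefore be computed in time polynomial in the encoding length of the program [Grötschel et al., 1988].

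**Lemma 1.** *At a vertex of $\mathrm{LP}(G)$, the number of configurations with $x_C>0$ plus the number of rectangles with $0<y_i<1$ is at most $q+2$.*

*Proof.* Otherwise some non-zero change of these variables preserves the difference between the two sides in each of the $q+2$ constraints (2)–(4). A small multiple of this change is feasible in both directions, which is impossible at a vertex. ∎

## 2. Stacking

**Lemma 2.** *Given a vertex $(x,y)$ of $\mathrm{LP}(G)$, we can pack all rectangles with $y_i>0$ into $R$ in polynomial time.*

*Proof.* Give each rectangle with $0<y_i<1$ a horizontal layer of height 1 to itself. Give each configuration with $x_C>0$ a layer of height $x_C+1$. By (4), Lemma 1 and (1), the layers have total height at most
$$(1-\delta)b+q+2\le b.$$

It remains to place the rectangles with $y_i=1$. To *build a stack* from a list in the layer of $C$, we remove rectangles from the front of the list and put them on top of each other, aligned on the left. We stop when their total height is at least $x_C$, in which case the stack is *full*, or when the list is empty. A stack has height less than $x_C+1$, so it stays within its layer.

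*Wide rectangles.* In the layer of $C$, reserve $c_j$ columns of width $t_j$ for each $j$, side by side from the left. Fix $j$, and take the list of rectangles in $G_j$ with $y_i=1$. Build a stack from it in each column reserved for $j$, over all layers. If a rectangle were left over, all these stacks would be full. The list would then have had total height greater than $\sum_Cc_jx_C$, contradicting (2).

*Narrow rectangles.* Take the list of narrow rectangles with $y_i=1$, by non-increasing width, and visit the layers of the configurations in turn. As long as the first rectangle of the list fits into the unused width of the current layer, build a stack and put it next to what is already there. The stack is exactly as wide as its first rectangle.

Suppose that a rectangle is left over at the end. Then all stacks are full. Consider the layer of $C$. Let $u_1,\dots,u_r$ be the widths of its narrow stacks, where $r\ge0$, and let $u_{r+1}$ be the width of the rectangle that did not fit. Then
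$$u_1+\dots+u_{r+1}>1-\mathit{width}(C)\qquad\text{and}\qquad u_1\le\delta .$$
Every rectangle in stack $s$ has width at least $u_{s+1}$. Hence the narrow rectangles in this layer have total area at least
$$(u_2+\dots+u_{r+1})\,x_C\ \ge\ \bigl(1-\delta-\mathit{width}(C)\bigr)x_C .$$
Summing over the layers and adding the area of the leftover rectangle contradicts (3). ∎

## 3. Transformation of the optimal solution

We first choose a grouping in which each group holds only slightly more of the optimal packing than the group before it. Each group can then take over the places of its predecessor.

### 3.1 Choosing the groups

Put $h_0=\delta b$. For a grouping $G$, write $h_j=\mathit{height}(G_j\cap L^{opt})$ for $j=1,\dots,q$.

**Lemma 3.** *There is a grouping with $h_j\le(1+2\delta)h_{j-1}$ for $j=1,\dots,q$.*

*Proof.* While wide rectangles remain, let $G_j$ be the shortest prefix of the remaining list for which $h_j\ge(1+\delta)h_{j-1}$. If there is no such prefix, let $G_j$ be the whole remaining list. Let $q$ be the number of blocks formed.

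Only the last block can miss its target, so $h_{j-1}\ge(1+\delta)^{j-1}\delta b$ for $j=1,\dots,q$. In particular $\delta h_{j-1}\ge1$ by (1). No rectangle is higher than 1, and therefore
$$h_j<(1+\delta)h_{j-1}+1\le(1+2\delta)h_{j-1}.$$

It remains to check that $q\le m$. We may assume $q\ge2$. The rectangles of $G_{q-1}\cap L^{opt}$ are wider than $\delta$ and have total area at most $b$. Thus $b\ge\delta h_{q-1}\ge(1+\delta)^{q-1}\delta^2b$, and the definition of $m$ gives $q-1<m$. ∎

### 3.2 Slicing and scaling

**Lemma 4.** *For the grouping of Lemma 3, $\mathrm{LP}(G)$ has a feasible solution of value $(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* On top of the box with the optimal packing, put a dummy rectangle of width 1 and height $h_0=\delta b$. Above it leave an empty band of height $2\delta b$. The total height is now $H=(1+3\delta)b$. Let $G_0^*$ consist of the dummy, and let $G_j^*=G_j\cap L^{opt}$ for $j\ge1$.

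Consider the horizontal line at height $z\in[0,H]$. We ignore the finitely many lines that contain a side of a rectangle. For $j=1,\dots,q$, let $c_j(z)$ be the number of rectangles of $G^*_{j-1}$ that the line meets. Each of them has width at least $t_j$. Hence $C(z)=(c_1(z),\dots,c_q(z))$ is a configuration, and the narrow rectangles on the line have total width at most $1-\mathit{width}(C(z))$. In the empty band, $C(z)=0$ and the line meets no rectangle.

Let $\xi_C$ be the total length of the set of all $z$ with $C(z)=C$, and put $S=\mathit{size}(L_{narrow}\cap L^{opt})$. Integrating over $z$ gives
$$\sum_C\xi_C=H,\qquad\sum_Cc_j\,\xi_C=h_{j-1},\qquad\sum_C\bigl(1-\mathit{width}(C)\bigr)\xi_C\ge S+2\delta b .$$
Since $\delta H\le2\delta b$, the first and third relations give
$$\sum_C\bigl(1-\delta-\mathit{width}(C)\bigr)\xi_C\ge S .$$

Now set $x_C=(1-4\delta)\xi_C$. Set $y_i=1-6\delta$ for $R_i\in L^{opt}$, and $y_i=0$ otherwise. Constraints (2), (3) and (4) hold because, respectively,
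$$(1-6\delta)h_j\ \le\ (1-6\delta)(1+2\delta)h_{j-1}\ \le\ (1-4\delta)h_{j-1},$$
$$(1-6\delta)S\ \le\ (1-4\delta)S,$$
$$(1-4\delta)(1+3\delta)b\ \le\ (1-\delta)b .$$
The value of this solution is $(1-6\delta)\mathrm{OPT}=(1-\varepsilon)\mathrm{OPT}$. ∎

## 4. Overall algorithm

**Algorithm Group-and-Stack**

*Input:* the list $L$, the height $b$ and the accuracy $\varepsilon$.

1. For every grouping $G$, compute an optimal vertex of $\mathrm{LP}(G)$.
2. Take a vertex of largest value, and pack all its rectangles with $y_i>0$ as in Lemma 2.

**Theorem 5.** *Let $0<\varepsilon<1$ and $b\ge108\,\varepsilon^{-2}\log(6/\varepsilon)$. For any list of $n$ weighted rectangles with side lengths at most 1, the algorithm returns a packing into $[0,1]\times[0,b]$ of weight at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is $n^m\,2^{O(m)}\,|I|^{O(1)}$, where $|I|$ is the input length and $m\le1+(12/\varepsilon)\log(6/\varepsilon)$.*

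*In particular, the conclusion holds whenever $\varepsilon\le2^{-10}$ and $b\ge1/\varepsilon^4$, and in that case $m\le1/(6\varepsilon^2)$.*

*Proof.* By Lemma 4, the vertex chosen in Step 2 has value at least $(1-\varepsilon)\mathrm{OPT}$. By Lemma 2, the output is a packing of weight
$$\sum_{i:\,y_i>0}w_i\ \ge\ \sum_iw_iy_i\ \ge\ (1-\varepsilon)\mathrm{OPT}.$$
We solve at most $n^m$ linear programs, each with at most $n+4^m$ variables and at most $m+2$ constraints besides the variable bounds. This gives the running time.

Finally, $\varepsilon\log(6/\varepsilon)$ is increasing on $(0,1)$ and is below $1/75$ at $\varepsilon=2^{-10}$. So for $\varepsilon\le2^{-10}$ we have $\log(6/\varepsilon)\le1/(75\varepsilon)$. This yields both $108\,\varepsilon^{-2}\log(6/\varepsilon)\le1/\varepsilon^4$ and $m\le1/(6\varepsilon^2)$. ∎

**Remark.** If one counts arithmetic operations, the bound can be made independent of $|I|$. Order each group by non-increasing $w_i/b_i$, and the narrow rectangles by non-increasing $w_i/(a_ib_i)$. By the exchange argument for the fractional knapsack problem, some optimal solution of $\mathrm{LP}(G)$ has the form $y=(1,\dots,1,\theta,0,\dots,0)$ with $\theta\in[0,1]$ along each of these lists. Try all of the at most $n^{m+1}$ choices for the positions of the entries $\theta$. Each choice defines a face of the polytope with at most $4^m+m+1$ free variables, and the vertices of this face can be listed by brute force. For fixed $\varepsilon$, the whole algorithm then takes $O(n^{2m+2})$ operations.

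## 5. Packing into $k$ rectangular bins

The following reduction is due to Fishkin et al. [2004] and is not needed for Theorem 5.

**Corollary 6.** *Fix $0<\varepsilon<1$. Suppose that there are $k\ge108\,\varepsilon^{-2}\log(6/\varepsilon)$ identical rectangular bins and that each rectangle fits into a bin. Then a packing into the bins with at least $(1-\varepsilon)/2$ times the optimal weight can be found in polynomial time.*

*Proof.* Rescale the axes so that the bins are unit squares, and pile the bins into a box of height $k$. Theorem 5 packs this box with at least $1-\varepsilon$ times the optimal weight for the bins. Each packed rectangle has its interior cut by at most one of the lines at heights $1,\dots,k-1$. The uncut rectangles already form a packing into the bins. The rectangles cut by the line at height $s$ have total width at most 1, so they fit side by side into bin $s$. This gives a second packing, and we return the heavier of the two. ∎
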